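\documentclass[11pt, letterpaper]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\s}{\sigma}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\suc}{succ}

\title{A Simpler Proof that Depth-Two \\ Transformers Can Sort}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Small transformers trained to sort have been seen to rely on three
  operations: \emph{copy}, \emph{min}, and \emph{Identity+Successor}. Awasthi
  and Gupta showed that a depth-two transformer of width $O(q)$ with $b$-bit
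  weights can sort sequences of length $2^{\Omega(b)}$ over $q$ symbols while
  displaying all three. Their proof uses four attention patterns and follows
  approximation errors through the whole network.

  We give a simpler proof with two attention patterns, one of which is a plain
  average. The key idea is that attention need not locate the successor of a
  token. It suffices to attend equally to \emph{all} larger tokens, since a
  fixed triangular matrix then singles out the least of them. The proof has one
  short estimate, after which every quantity is exact. It covers repeated
  symbols and layer normalization, and it works for both the tempered and the
  standard softmax.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Transformers learn many algorithmic tasks from examples, but often fail on
instances longer than their training data. Explicit constructions are one way to
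study this failure: they show which solutions the architecture can represent,
and what these solutions cost as the length grows. They are most informative
when they resemble what trained models do. This paper concerns such a
construction for \emph{sorting}, due to \citet{awasthi2023}. After probing
trained depth-two models, they built a network that sorts and has the same
internal behavior (their Theorem~5.1).

Their network gives each of four jobs its own attention head: telling the input
from the output, finding the minimum, finding the successor, and counting copies
of the current symbol. The minimum and successor heads rank the entire alphabet
using geometrically decreasing attention weights. All four heads are
approximate, so error vectors must be followed through both blocks and into the
decoder.

We observe that the ranking can be moved out of the softmax. Suppose that $p$ is
a probability vector whose nonzero entries are all at least $1/N$. Then
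\begin{equation}
  (Lp)_c := p_c - N \sum_{c' < c} p_{c'} \label{eq:L}
\end{equation}
is positive exactly when $c$ is the \emph{least} symbol in the support of $p$.
Since $L$ is linear, it can serve as a value matrix. A head that attends equally
to all tokens larger than the current one therefore finds the successor. At the
delimiter, where we let it attend to everything, the same head finds the
minimum. If the delimiter counts as the largest symbol, this head also reports
whether the input has ended. The first MLP rounds these answers exactly, and the
remaining job of counting is done by a uniform average.

\section{Related Work}
\label{sec:related}

The closest work is that of \citet{awasthi2023}, and we know of no other proof
of their full statement. We keep their algorithm: print the minimum, and then
repeat each symbol until it is used up before moving to its successor. We also
keep two of their devices, namely giving opposite signs to input and output
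copies of a symbol, and decoding from the sum of two groups of coordinates. We
do not use any of their intermediate results.

The work of \citet{weiss2021} gives a sorting program in the RASP language, and
observes that trained one-layer models appear to perform bucket sort with nearly
uniform attention. The work of \citet{lindner2023} compiles sorting programs
into weights, using position indices, and \citet{zhou2023} give an
autoregressive sorting program in RASP-L. These works do not address the three
internal properties considered here. The recent work of \citet{gatmiry2026}
studies models trained to sort distinct numbers. For one class of these models,
the authors hypothesize that attention collects a set of candidates among which
the later layers choose. In a similar spirit, \citet{huang2026} decompile a
one-layer sorter into an attention step followed by an elementwise operation.
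Our first block can be seen as an explicit instance of this division of labor.

Our other tools are standard. Counting by masked uniform attention is developed
by \citet{yang2024}, among others. The use of ReLU layers to take minima, round
values and cancel the residual is surveyed by \citet{yang2025}. Storing a vector
next to its negation to deal with layer normalization comes from
\citet{chiang2022}, and is also used by \citet{awasthi2023}.

\section{Sorting}
\label{sec:sorting}

Let $\Sigma = \{1,\ldots,q\}$, identify the delimiter $\bot$ with $q+1$, and put
$\Sigma' = \Sigma \cup \{\bot\}$. An instance of length $n \geq 1$ is a sequence
$\s_0,\ldots,\s_{2n}$ made of
\begin{enumerate}[nosep]
\item the input $\s_0,\ldots,\s_{n-1} \in \Sigma$, with repetitions allowed,
\item the delimiter $\s_n = \bot$, and
\item the output $\s_{n+1} \leq \cdots \leq \s_{2n}$, a rearrangement of the
  input.
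\end{enumerate}
A causal model \emph{sorts} the instance if position $i$ predicts $\s_{i+1}$ for
all $n \leq i < 2n$. By induction, greedy decoding then prints the sorted input.
As in the construction of \citet{awasthi2023}, the \emph{successor} $\suc(a)$ of
$a \in \Sigma$ is the least input symbol larger than $a$. We set
$\suc(a) = \bot$ if there is none.

A model has an \emph{encoding basis} $\{\Enc(c)\}_{c \in \Sigma'}$ of token
embeddings and a \emph{decoding basis} $\{\Dec(c)\}_{c \in \Sigma}$ of output
vectors. We call the list of inner products of an embedding with either basis
its \emph{profile} in that basis. The prediction at a position is the symbol
with the largest entry in the final decoding profile.

\section{Theoretical Analysis}
\label{sec:theory}

We ask: \emph{how little machinery is needed to sort with the three observed
operations?} We use the architecture of \citet{awasthi2023}, recalled in
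Appendix~\ref{sec:arch}. It has no positional embeddings, and it multiplies
attention scores by a parameter $\tau$ before the softmax. Their tempered
softmax has $\tau = 3\ln n$, and the standard softmax has $\tau = 1$. The
following is their Theorem~5.1, with an explicit length bound and with
approximate concentration replaced by exact statements.

\begin{theorem}
  \label{thm:main}
  For all $q \geq 1$ and $b \geq 5$, some depth-two decoder-only transformer
  with two heads per layer, embedding and hidden dimensions $O(q)$, and $b$-bit
  integer weights sorts every instance of length $n < 2^{b-4}$. Its encoding and
  decoding vectors are pairwise orthogonal, and on each such instance:
  \begin{enumerate}[nosep]
  \item \emph{(Copy.)} For $i < n$, the encoding profile after the first
    attention layer is positive at $\s_i$ and zero elsewhere.
  \item \emph{(Min.)} For $i = n$, the decoding profile after the first
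    attention layer has its unique maximum at the least input symbol.
  \item \emph{(Identity+Successor.)} For $i > n$, the decoding profile after the
    second attention layer is a positive multiple of the indicator vector of
    $\{\s_i, \suc(\s_i)\} \cap \Sigma$.
  \end{enumerate}
  The same weights work for $\tau = 3 \ln n$ and for every $\tau \geq 1$, with
  or without layer normalization.
\end{theorem}

The proof is in Appendix~\ref{sec:proof}. Its one lemma says that, after the
first block, each position holds a signed copy of its own symbol, the delimiter
also holds the minimum, and each output position also holds its successor. The
second block averages the signed copies to see whether the current symbol is
used up. It erases the identity spike if so, and doubles it otherwise.

\medskip
\noindent\textbf{Algorithmic Implications.} The theorem shows that
$\log_2 n + O(1)$ bits per weight suffice regardless of the alphabet size, and
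that the network need not be told $n$ through its temperature. The proof also
shows that one head per layer is enough when there is no layer normalization.

\section{Discussion and Limitations}
\label{sec:conclusions}

The simplification comes from letting the value matrix, rather than the softmax,
select the least symbol. As in the original theorem, $b$ bounds the precision of
the weights, while activations are real numbers. Our weights grow with the
largest length to be handled, so the result is consistent with the practical
benefit of tempering reported by \citet{awasthi2023}. We make no claim that
training finds these weights.

\appendix

\section{Formal Construction [Proof of Theorem~\ref{thm:main}]}
\label{sec:proof}

We first build a network with one head per layer and no layer normalization.
Appendix~\ref{sec:ln} adds the second head and the normalization in one step.

\subsection{Notation}

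Let $N = 2^{b-3}$, so that an instance has $2n+1 \leq N$ positions. Write
$\be_c$ for the standard basis of $\RR^{\Sigma'}$, $\one$ for the all-ones
vector, and $L$ for the linear map~\eqref{eq:L} on $\RR^{\Sigma'}$. Put
$t_+ = \max(t,0)$ and $\clip(t) = \min(t_+,1)$. These functions and $\min$ act
on vectors coordinatewise.

\subsection{The Transformer Architecture}
\label{sec:arch}

Position $i$ starts with the embedding $v_i = \Enc(\s_i) \in \RR^d$. Each of the
two blocks then performs three steps.
\begin{enumerate}
\item \emph{Self-attention.} A head with matrices $Q,K,V$ adds
  $\sum_{j \leq i} \alpha_{ij} V v_j$ to $v_i$. The weights $\alpha_{ij}$ sum to
  one over $j \leq i$ and are proportional to
  $\exp(\tau \langle Qv_i, Kv_j \rangle)$. We call $\langle Qv_i, Kv_j \rangle$
  the \emph{score}. If there are two heads, each reads and writes its own half
  of the coordinates.
\item \emph{MLP.} The vector $W_2 (W_1 v_i + b_1)_+ + b_2$ is added to $v_i$.
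\item \emph{Layer normalization.} The mean of the coordinates of $v_i$ is
  subtracted from each of them, and the result is rescaled to length $\sqrt d$.
\end{enumerate}
We describe each MLP by simultaneous assignments, which it performs by adding
the new values and subtracting the old ones. The identities
\[
  t = t_+ - (-t)_+, \qquad \min(t,u) = t - (t-u)_+, \qquad
  \clip(t) = t_+ - (t-1)_+
\]
turn the assignments~\eqref{eq:mlp1} and~\eqref{eq:mlp2} below into single
hidden layers with $O(1)$ units per coordinate.

\subsection{The Encoding Function}

An embedding $v = (x,z,g,r)$ consists of four \emph{registers} in
$\RR^{\Sigma'}$. They will hold the token, its successor, its signed copy, and
scratch values. Define
\[
  \Enc(c) = (\be_c,0,0,0), \qquad \Dec(c) = (0,\be_c,\be_c,0).
\]
These vectors are pairwise orthogonal. The encoding profile is $x$, and the
decoding profile is $z+g$ restricted to $\Sigma$. No layer will change $x$.

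\subsection{Block \#1}

\noindent\textbf{Self-Attention Layer.} The matrices $Q$ and $K$ act only on the
register $x$, by
\[
  K\be_c = \be_c, \qquad Q\be_\bot = 0, \qquad
  Q\be_a = -3N \sum_{c \leq a} \be_c \quad (a \in \Sigma).
\]
Thus $a \in \Sigma$ gives score $0$ to larger symbols, including $\bot$, and
score $-3N$ to all others. The delimiter gives score $0$ to everything. Let
$Vv = (0, Lx, 0, N x_\bot \one)$. If $p_c$ denotes the total attention that
position $i$ pays to copies of $c$, then its embedding becomes
\begin{equation}
  (x,z,g,r) = (\be_{\s_i},\ Lp,\ 0,\ N p_\bot \one). \label{eq:att1}
\end{equation}

\noindent\textbf{MLP Layer.} The first MLP performs
\begin{equation}
  z \gets \clip(3Nz - \one), \qquad g \gets 2\min(x,r) - x, \qquad r \gets 0.
  \label{eq:mlp1}
\end{equation}

\begin{lemma}
  \label{lem:block1}
  Let $\tau \geq 1$. After the first MLP, position $i$ holds
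  \[
    (\be_{\s_i},\ \be_{s_i},\ -\be_{\s_i},\ 0) \quad\text{if } i < n,
    \qquad\qquad
    (\be_{\s_i},\ \be_{s_i},\ +\be_{\s_i},\ 0) \quad\text{if } i \geq n,
  \]
  for some $s_i \in \Sigma'$. Moreover, $s_n$ is the least input symbol, and
  $s_i = \suc(\s_i)$ for $i > n$.
\end{lemma}

\begin{proof}
  Fix $i$. Call a position \emph{preferred} if it has the highest score among
  the positions $j \leq i$, and let $s = s_i$ be the least symbol at a preferred
  position. A preferred position has the largest of at most $N$ attention
  weights, so its weight is at least $1/N$. Any other position scores $3N$ less,
  so its weight is at most $e^{-3N} \leq 3!/(3N)^3 \leq 1/(3N^3)$. Hence
  $p_s \geq 1/N$ and $\sum_{c<s} p_c \leq 1/(3N^2)$, which gives
  \[
    (Lp)_c \leq p_c \leq \frac{1}{3N} \ \ (c<s), \qquad
    (Lp)_s \geq \frac1N - \frac{1}{3N} = \frac{2}{3N}, \qquad
    (Lp)_c \leq 1 - Np_s \leq 0 \ \ (c>s).
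  \]
  Therefore $\clip(3N\,Lp - \one) = \be_s$.

  If $i<n$, then $p_\bot = 0$, so $\min(x,r) = 0$ and $g$ becomes $-x$. If
  $i \geq n$, then the delimiter is visible and has the highest possible score,
  $0$. So $Np_\bot \geq 1$, whence $\min(x,r) = x$ and $g$ becomes $x$.

  For $i=n$ every position is preferred, so $s_n$ is the least input symbol. For
  $i>n$ the preferred positions are those with a symbol larger than $\s_i$. The
  visible symbols are exactly $\bot$ and those of the input, so
  $s_i = \suc(\s_i)$.
\end{proof}

\subsection{Block \#2}

\noindent\textbf{Self-Attention Layer.} Take $Q=K=0$, so that attention is
uniform, and $Vv = (0,0,0,-Ng)$. Only $r$ changes. Fix $i \geq n$. For
$c \in \Sigma$, let $\ell_c \geq 0$ be the number of copies of $c$ left to
print, that is, its count in the input minus its count in
$\s_{n+1},\ldots,\s_i$. By Lemma~\ref{lem:block1},
\[
  r_c = \frac{N}{i+1}\, \ell_c .
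\]
This is $0$ if $\ell_c = 0$, and at least $1$ otherwise.

\medskip
\noindent\textbf{MLP Layer.} The second MLP, which needs no biases, performs
\begin{equation}
  g \gets 2\min(x,r). \label{eq:mlp2}
\end{equation}
Writing $[\,\cdot\,]$ for an indicator, the final decoding profile at position
$i \geq n$ is therefore
\begin{equation}
  z_c + g_c = [\,c = s_i\,] + 2\,[\,c = \s_i \text{ and } \ell_c > 0\,]
  \qquad (c \in \Sigma). \label{eq:final}
\end{equation}

\subsection{The Decoding Layer}

\begin{proof}[Proof of Theorem~\ref{thm:main}, with one head and no
  normalization]
  All dimensions are $O(q)$. All weights and biases are integers of absolute
  value at most $3N < 2^{b-1}$, so they fit in $b$ bits. For $\tau \geq 1$, we
  read the predictions from~\eqref{eq:final}.
  \begin{enumerate}[nosep]
  \item Position $n$ predicts $s_n$, the least input symbol.
  \item A position $n<i<2n$ predicts $\s_i$ if a copy of $\s_i$ is left to
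    print. Otherwise $\s_{i+1} = \suc(\s_i) = s_i$, and it predicts this symbol.
  \end{enumerate}
  So the network sorts. The Copy property holds because $x = \be_{\s_i}$. For
  the Min property, the profile in~\eqref{eq:att1} is given by $Lp$, and the
  nondecreasing map $t \mapsto \clip(3Nt-1)$ sends its entry at $s_n$ to $1$ and
  all others to $0$. For Identity+Successor, the second attention layer leaves
  $z+g = \be_{\suc(\s_i)} + \be_{\s_i}$ unchanged.

  This also covers $\tau = 3\ln n$, except when $n=1$ and $\tau=0$. In that case
  the instance is $a,\bot,a$ and attention is uniform. The first two paragraphs
  of the proof of Lemma~\ref{lem:block1} then apply with every position
  preferred, and give $s_i = a$ throughout. The only change is that
  $z+g = 2\be_a$ at the last position after the second attention layer. This is
  as required, since $\suc(a) = \bot$.
\end{proof}

\subsection{The Layer Normalization}
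\label{sec:ln}

Double the dimension to $d = 8(q+1)$, and replace every encoding and decoding
vector $v$ by $(v,-v)$. In each layer, give the second half its own head with
the same $Q,K,V$. Scores are bilinear, so this head has the same attention
weights as the first and the opposite output. Let each MLP read the first half
and write opposite updates to the two halves. The resulting two-head network
obeys the same bound on its weights, and holds $(v,-v)$ wherever the old one
held $v$. It therefore satisfies the theorem without normalization.

Each such vector is nonzero and has mean zero, so normalization multiplies it by
a positive number. By Lemma~\ref{lem:block1}, $\|v\|^2 = 3$ at \emph{every}
position after the first MLP, so the first normalization multiplies all
positions by the same number $\sqrt{d/6}$. The uniform attention and the
bias-free MLP of the second block commute with this scaling, and the last
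normalization is again a positive scaling of each embedding. Every profile is
thus a positive multiple of the one computed above. This preserves the
predictions and all three properties, and completes the proof of
Theorem~\ref{thm:main}. \qed

\end{document}
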